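# How Fast Does Noise Free Muon from the Grid? Sharp Hitting Times on Quadratics and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant step size and exact polar factors, Muon can stay trapped on a lattice, and even a tuned step size needs order $\varepsilon^{-1/2}$ iterations to reach loss $\varepsilon$. Gonon, Muşat and Boumal proved that Gaussian error in the polar step restores reachability in one dimension, without giving a rate. We determine the rate and remove the restriction to one dimension.

(i) In their model, we find the order of the hitting time jointly in the initialization, step size, noise level and accuracy. The upper bound extends to every positive definite quadratic $\frac12\langle W,AW\rangle$ on square or wide matrices.

(ii) With $k$ independent errors per step, the best constant step size gives hitting time $\Theta(\varepsilon^{-k/(2k+2)})$. The errors may be bounded or heavy-tailed, centered or biased. A single shared error gives $\Theta(\varepsilon^{-1/4})$ in every dimension. No i.i.d. error law improves the exponent, even if it is tuned to $\varepsilon$.

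(iii) With entrywise Gaussian errors, the same formula holds for Muon with momentum on every smooth strongly convex loss.

## 1 Introduction

Muon [Jordan, 2024] moves a weight matrix along an approximate polar factor of its momentum. An exact polar factor has the same length however close the minimizer is. Gonon et al. [2026] drew out the consequence on $L(W)=\frac12\|W\|_{\rm F}^2$. With step size $\alpha$, the signed singular values remain on translates of $\alpha\mathbb Z$. Reaching loss $\varepsilon$ therefore calls for $\alpha=O(\sqrt\varepsilon)$ and costs $\Theta(\varepsilon^{-1/2})$ iterations.

They modeled an inexact polar step by
$$s_{t+1}=s_t-\alpha\big(\operatorname{sign}(s_t)+\sigma\xi_{t+1}\big),\qquad \xi_t\ \text{i.i.d. }\mathcal N(0,1).\tag{1}$$
Their Proposition E.1 says that (1) almost surely enters every neighborhood of $0$. Their Proposition E.2 says that, if the lattice misses the neighborhood, the hitting time diverges in probability as $\sigma\to0$ and as $\sigma\to\infty$. Their experiments show a best noise level in between. Three questions remain.

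**Q1: How long does it take?** Exact steps also reach loss $\varepsilon$ once $\alpha$ is small enough. Is error still useful when both methods have a tuned step size, and when the Hessian couples the singular values?

**Q2: Which features of the error matter?** Gonon et al. ask about tails and bias. Could a well-designed error law be much faster than a Gaussian?

**Q3: Does the effect survive momentum and non-quadratic losses?**

**Contributions.** Let $T_\varepsilon$ be the first time the loss is at most $\varepsilon$.

**A1: Error improves the tuned rate from $\varepsilon^{-1/2}$ to $\varepsilon^{-1/4}$ (Section 3).** Put $r=\sqrt{2\varepsilon}$. If the lattice misses $[-r,r]$ by a fixed fraction of $\alpha$, then (1) satisfies
$$\mathbb E T_\varepsilon\asymp\frac{|s_0|}{\alpha}+\frac1{\sigma^2}+(1+\sigma^2)\frac{\alpha}{r}.$$
We prove the upper bound for arbitrary $A\succ0$ and $W_0$, where the dynamics do not decouple.

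**A2: The exponent depends on the number of independent errors (Section 4).** With $k$ of them, the hitting time has order $1/\alpha+(\alpha/\sqrt\varepsilon)^k$ for a broad class of laws. Tuning gives $\varepsilon^{-k/(2k+2)}$. A matching lower bound holds for all exchangeable error sequences, without moment or density assumptions.

**A3: Momentum and general strongly convex losses obey the same formula (Section 5).** Here each entry of the polar factor gets its own Gaussian error, so $k$ is the number of entries.

**Take-home message.** Random error in the polar step yields a polynomial speed-up that no constant step size with exact steps can reproduce. The speed-up is largest when all singular directions share one error.

## 2 Related Work

**Constant step sizes on quadratics.** The closest results are the two propositions of Gonon et al. [2026]. Jawanpuria et al. [2026] extend non-convergence to every $A\succ0$, both for the polar map and for Newton–Schulz normalized by the gradient norm. They also prove linear convergence for several updates whose length vanishes at the minimizer. Ma et al. [2026] obtain fast rates with decaying step sizes. We stay in the regime of (1), where neither the step size nor the update length vanishes. We know of no earlier hitting-time bound for Muon in this regime that beats $\varepsilon^{-1/2}$.

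**Inexact polar steps.** Shulgin et al. [2025] and Kim and Oh [2026] bound the damage caused by approximation error. Shumaylov et al. [2026] prove descent-type guarantees for updates with random singular values. Shulgin et al. [2026] show that finite Newton–Schulz can help near rank deficiency. They also show that a single polar step can reach the minimizer from any multiple of a row-orthonormal matrix. Our proof measures how fast random errors drive the iterates toward these matrices.

**Reflected random walks.** The modulus of (1) is the classical chain $x\mapsto|x-Y|$. For positive steps, it has invariant density $\mathbb P(Y>x)$ [Feller, 1971], and non-lattice trajectories driven by the same steps merge [Leguesdron, 1989]. Peigné and Woess [2006] review these facts, as well as Benda's reduction of signed steps to ladder heights. Our lower bound uses that reduction and the identity underlying the invariant density. Convergence rates for the scalar chain are studied by Abrams et al. [2002] and Lu and Nowicki [2024], and coordinatewise reflection by Kloas and Woess [2017].

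**Tools.** Our upper bounds concern the matrix chain $X\mapsto|X-YB|$, where $X$ and $B$ need not commute. The absolute value of symmetric matrices is known to be nonexpansive in Frobenius norm [Araki and Yamagami, 1981]. We need a strict contraction on average. We obtain it by integrating positive parts along a matrix pencil, a device used for another purpose by Frenkel [2023]. The drift arguments are of the standard kind [Meyn and Tweedie, 2009], also used by Gonon et al.

## 3 Gaussian Error: The Hitting Time and Its Sweet Spot

> **Q1:** *How many iterations does an inexact polar method need to reach loss $\varepsilon$?*

### 3.1 A matrix version of the perturbed sign dynamics

Throughout, $\|\cdot\|$ is the Frobenius norm. For $M\in\mathbb R^{d_1\times d_2}$, take an SVD $M=U\Sigma V^\top$ in which $U$ and $V$ have $d=\min(d_1,d_2)$ orthonormal columns, and set $\mathcal P(M)=UV^\top$. Any measurable choice is allowed when $M$ is rank deficient.

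Let $d_1\le d_2$, $A\succ0$ and $L(W)=\frac12\langle W,AW\rangle$. Up to translation, this covers all the quadratics of Gonon et al. We study
$$W_{t+1}=W_t-\alpha\,Y_{t+1}\,\mathcal P(\nabla L(W_t)),\qquad T_\varepsilon=\inf\{t\ge0:L(W_t)\le\varepsilon\}.\tag{2}$$
The scalar *multiplier* $Y_t$ equals $1$ for an exact step. Thus all singular directions share the error $Y_t-1$, which can also be read as a random relative perturbation of the step size. For $d_1=d_2=1$, $A=1$ and $Y_t\sim\mathcal N(1,\sigma^2)$, symmetry of the Gaussian shows that (2) has the law of (1).

With $\lambda=\lambda_{\min}(A)$, define
$$K=\frac{\|A\|}{\lambda},\qquad R=\frac{\|AW_0\|}{\lambda},\qquad r=\frac{\sqrt{2\lambda\varepsilon}}{\|A\|}.\tag{3}$$
For (1), these are $K=1$, $R=|s_0|$ and $r=\sqrt{2\varepsilon}$.

### 3.2 Matching bounds in all parameters

**Theorem 1.** *There are universal constants $c,C>0$ such that the following hold for all $\alpha,\sigma>0$ and i.i.d. multipliers $Y_t\sim\mathcal N(1,\sigma^2)$.*

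*(a) For every $A\succ0$, every $W_0$ and $0<r\le\alpha$,*
$$\mathbb ET_\varepsilon\le C\Big(\frac R\alpha+\frac{K^2}{\sigma^2}+(1+\sigma^2)\frac\alpha r\Big).$$

*(b) In model (1), suppose $s_0+\alpha\mathbb Z$ is at distance at least $\delta\alpha>0$ from $[-r,r]$. Then, with probability at least $1/2$,*
$$T_\varepsilon>c\,\delta^2\Big(\frac R\alpha+\frac1{\sigma^2}+(1+\sigma^2)\frac\alpha r\Big).$$

*Proof idea.* (Full proof in Appendices A and B.) We compare the symmetric factor of the gradient with a multiple of $A$ that follows a scalar reflected walk. Their distance never increases, and it drops on average when the walk passes near zero. Once it is small, one close passage gives a small loss.

In the scalar model, the three terms are the time to approach the minimizer, the time to drift off the lattice, and the time to land in the target.

**The sweet spot is a plateau.** Consider (1) with $\delta$ fixed and $R/\alpha\lesssim\alpha/r$. The hitting time has its least order, $\alpha/r$, exactly when
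$$\sqrt{r/\alpha}\lesssim\sigma\lesssim1.$$
Below this range it grows like $\sigma^{-2}$, and above it like $\sigma^2$.

**A small error changes the exponent.** Take $\alpha=\sqrt{Rr}$ and $K(r/R)^{1/4}\le\sigma\le1$. Part (a) gives
$$\mathbb ET_\varepsilon\le 4C\sqrt{R/r}=O(\varepsilon^{-1/4})$$
for every $A$ and $W_0\neq0$. A relative error of order $\varepsilon^{1/8}$ is already enough.

## 4 The Number of Independent Errors Sets the Exponent

> **Q2:** *Can tails, bias or dependence between directions change the rate?*

Consider $k$ square or wide blocks, with loss
$$L(W)=\sum_{j=1}^k\tfrac12\langle W^j,A_jW^j\rangle,\qquad A_j\succ0.$$
Block $j$ follows (2) with the common step size $\alpha$ and its own multipliers $(Y^j_t)_t$. The $k$ sequences are independent.

The blocks can represent layers. They can also represent singular values. The isotropic $d\times d$ quadratic, with an independent error in each singular direction, is the case of $k=d$ scalar blocks.

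Let $R$ be the largest blockwise value of $R$ in (3). Let $r$ be the smallest blockwise value of $r$, computed with $\varepsilon/k$ in place of $\varepsilon$.

### 4.1 Tails and bias affect only constants

Call the law of $Y$ *regular* if $\mathbb E|Y|<\infty$, $\mathbb EY>0$, and it dominates a positive multiple of Lebesgue measure on some nondegenerate interval in $(0,\infty)$. Examples include uniform laws on arbitrarily short intervals around $1$ and Pareto laws with finite mean. We do not require $\mathbb EY=1$.

**Theorem 2.** *Let all multipliers be i.i.d. with a regular law.*

*(a) There is a constant $C$, depending only on the law and on $k$, such that for all $A_j$, all $W_0$ and $0<r\le\alpha$,*
$$\mathbb ET_\varepsilon\le C\Big(\frac R\alpha+\Big(\frac\alpha r\Big)^k\Big).$$

*(b) Suppose the law also has a bounded density. For every $W_0\ne0$ there is $c>0$ such that, for all $\alpha>0$ and $0<\varepsilon\le L(W_0)/4$, with probability at least $1/2$,*
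$$T_\varepsilon>c\Big(\frac1\alpha+\Big(\frac{\alpha}{\sqrt\varepsilon}\Big)^k\Big).$$
*In this case $\inf_\alpha\mathbb ET_\varepsilon=\Theta(\varepsilon^{-k/(2k+2)})$ as $\varepsilon\to0$, and this order is attained at $\alpha\asymp\varepsilon^{k/(2k+2)}$.*

*Proof idea.* (Full proof in Appendix C.) Each block approaches its scalar walk as in Theorem 1. The $k$ walks must then be small at the same time, which takes about $(\alpha/r)^k$ attempts.

On the isotropic $d\times d$ quadratic, a shared error thus gives $\varepsilon^{-1/4}$, and independent errors give $\varepsilon^{-d/(2d+2)}$. At a fixed step size, the rates are $\varepsilon^{-1/2}$ and $\varepsilon^{-d/2}$. A one-dimensional model cannot show this difference.

### 4.2 No error law does better

Theorem 2(b) leaves out atomic laws and laws that vary with $\varepsilon$. The next bound covers them. Recall that a sequence is *exchangeable* if finite permutations preserve its law, as they do for i.i.d. sequences.

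**Theorem 3.** *Let the $k$ multiplier sequences be independent, and let each be exchangeable. Let $W_0^j=x^jQ_j$ with $Q_jQ_j^\top=I$. Assume $(x^1,\dots,x^k)\in[0,\infty)^k$ is independent of the multipliers and has density at most $\bar p$. Then, for every $\alpha>0$ and every integer $n\ge0$,*
$$\mathbb P(T_\varepsilon\le n)\le\bar p\,(n+1)^{k+1}\prod_{j=1}^k\sqrt{\frac{2\varepsilon}{\operatorname{tr}A_j}}.$$
*If all $A_j=I$, the bound holds with $\operatorname{tr}A_j$ replaced by $1$ for any random $W_0$, independent of the multipliers, whose blockwise largest singular values have joint density at most $\bar p$.*

*Proof idea.* (Full proof in Appendix D.) Each step folds the half-line, and $t$ well-chosen folds can stack $2^t$ layers over the target. Averaged over the order of the steps, there are at most $t+1$ layers.

The median of $T_\varepsilon$ is therefore $\Omega(\varepsilon^{-k/(2k+2)})$, uniformly over step sizes and error laws.

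**Comparison with exact steps.** Take $k=1$, $Y_t\equiv1$ and the same initialization. Hitting by time $n$ forces $x^1$ to lie within $\sqrt{2\varepsilon/\operatorname{tr}A}$ of $\{0,\alpha,\dots,n\alpha\}$. This has probability at most $\bar p(2n+1)\sqrt{2\varepsilon/\operatorname{tr}A}$. So the gap between $\varepsilon^{-1/2}$ and $\varepsilon^{-1/4}$ occurs on the same instances, for every $A$.

**Exchangeability cannot be dropped.** In the scalar model with $\alpha=1$, the two multipliers $(1,1-v)$ send $x\in[0,1]$ to $|x-v|$. With $v=\min(\gamma,b/2)$, they map $[0,b]$ into $[0,b-v]$ for $b\le 1$. Scheduled errors of size at most $\gamma$ therefore reach loss $\varepsilon$ from $[0,1]$ in $O(1/\gamma+\log(1/\varepsilon))$ steps.

## 5 The Same Formula Holds with Momentum on Strongly Convex Losses

> **Q3:** *Is the speed-up specific to momentum-free steps on quadratics?*

Let $L:\mathbb R^{d_1\times d_2}\to\mathbb R$ be $\mu$-strongly convex, with $\ell$-Lipschitz gradient and minimum value $0$. The shape is now arbitrary. Write $G_t=\nabla L(W_t)$, fix $\beta\in[0,1)$ and $\sigma>0$, and set $M_{-1}=0$. Consider
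$$M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad W_{t+1}=W_t-\alpha\big(\mathcal P(\tilde M_t)+\sigma\Xi_{t+1}\big).\tag{4}$$
Here $\tilde M_t$ is either $M_t$ or Muon's Nesterov-style combination $\beta M_t+(1-\beta)G_t$. All entries of all the $\Xi_t$ are independent standard Gaussians. For a scalar quadratic and $\beta=0$, this is again (1).

**Theorem 4.** *Let $k=d_1d_2$. For $0<\varepsilon\le L(W_0)/4$ and $\alpha\ge\sqrt\varepsilon$, iteration (4) satisfies*
$$\mathbb ET_\varepsilon\asymp\frac1\alpha+\Big(\frac\alpha{\sqrt\varepsilon}\Big)^k,$$
*with constants independent of $\alpha$ and $\varepsilon$. The lower bound holds for all $\alpha>0$. Hence $\inf_\alpha\mathbb ET_\varepsilon=\Theta(\varepsilon^{-k/(2k+2)})=o(\varepsilon^{-1/2})$.*

*Proof idea.* (Full proof in Appendix E.) A potential combining the loss with the lag of the momentum returns the iterate to within $O(\alpha)$ of the minimizer. From there, each step succeeds with probability of order $(\sqrt\varepsilon/\alpha)^k$.

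## 6 Conclusion

Random error in the polar step lowers the exponent of the tuned hitting time from $1/2$ to $k/(2k+2)$. Among exchangeable multipliers, this exponent is optimal.

These results concern the best iterate seen so far. The iterates themselves do not converge, and gradient descent remains asymptotically faster. The errors are random and independent of the state, so the theorems do not describe deterministic Newton–Schulz error. We do not claim that the factor $K^2$ in Theorem 1 is sharp. It remains open whether a single shared error gives $\varepsilon^{-1/4}$ with momentum, on tall matrices, or on non-quadratic losses.

## Appendix A. Polar Steps as Matrix Folds

Let $\mathcal F_t$ be the natural filtration and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We use the following standard comparison. Let $Z_t,a_t,b_t\ge0$ be adapted and integrable, and let $\tau$ be a stopping time. If $\mathbb E_tZ_{t+1}\le Z_t-a_t+b_t$ on $\{t<\tau\}$, then
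$$\mathbb E\sum_{t<\tau}a_t\le\mathbb EZ_0+\mathbb E\sum_{t<\tau}b_t.\tag{5}$$
To see this, sum up to $\min(\tau,n)$ and apply monotone convergence. Finiteness of $\tau$ is not assumed.

### A.1 Reduction to symmetric matrices

For symmetric $Z$, write $|Z|=(Z^2)^{1/2}$ and $Z_+=(|Z|+Z)/2$.

Let $G_t=AW_t$, $P_t=(G_tG_t^\top)^{1/2}$ and $Q_t=\mathcal P(G_t)$. Then $G_t=P_tQ_t$, and $Q_tQ_t^\top=I$ because $d_1\le d_2$. Iteration (2) gives $G_{t+1}=(P_t-\alpha Y_{t+1}A)Q_t$, so
$$P_{t+1}=|P_t-\alpha Y_{t+1}A|.\tag{6}$$
Set $B=A/\|A\|$, $X_t=P_t/(\alpha\|A\|)$ and $\rho=r/\alpha$. Then
$$X_{t+1}=|X_t-Y_{t+1}B|,\qquad K\|X_0\|=R/\alpha.$$
Since $L(W_t)\le\|G_t\|^2/(2\lambda)$, the condition $\|X_t\|\le\rho$ implies $L(W_t)\le\varepsilon$. Since $\|B\|=1$ and $B\succeq I/K$,
$$\|M\|/K\le\langle M,B\rangle\le\|M\|\qquad\text{for all }M\succeq0.\tag{7}$$

Define the scalar walk $x_0=0$, $x_{t+1}=|x_t-Y_{t+1}|$, and put
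$$S_t=X_t-x_tB,\qquad D_t=\|S_t\|,\qquad u_t=x_t-Y_{t+1}.$$
Then $D_0=\|X_0\|$, and
$$S_{t+1}=|S_t+u_tB|-|u_t|B,\qquad\|X_{t+1}\|\le D_t+|u_t|.\tag{8}$$

### A.2 A random fold contracts

**Lemma 5.** *Let $S$ be symmetric, $D=\|S\|$ and $D(u)=\big\||S+uB|-|u|B\big\|$. Then $D(u)\le D$ for all $u\in\mathbb R$. Moreover, for every $w>0$,*
$$\int_{-w}^w\big(D-D(u)\big)\,du\ge\frac1{24}\min\Big\{D^2,\frac{w^2}K\Big\}.$$

*Proof.* With $Z=S+uB$, expanding both squares gives
$$D^2-D(u)^2=2\big\langle|u|\,|Z|-uZ,\,B\big\rangle.$$
Hence, for $u\ge0$,
$$D^2-D(u)^2=4u\langle(-S-uB)_+,B\rangle,\qquad D^2-D(-u)^2=4u\langle(S-uB)_+,B\rangle.$$
Both are nonnegative, which proves the first claim.

For the second, assume $D>0$ and define
$$q(u)=\langle(S-uB)_++(-S-uB)_+,B\rangle,\qquad\phi(u)=\|(S-uB)_+\|^2+\|(-S-uB)_+\|^2.$$
The gradient of $Z\mapsto\|Z_+\|^2$ is $2Z_+$. Thus $\phi'=-2q\le0$, and $\phi(0)=D^2$. By (7), for $u\geq 0$,
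$$\sqrt{\phi(u)}/K\le q(u)\le\sqrt{2\phi(u)}\le\sqrt2D.$$
We bound $\Gamma=\int_{-w}^w(D^2-D(u)^2)\,du=4\int_0^wu\,q(u)\,du$ in two cases.

- If $\phi(w)\ge D^2/2$, then $q\ge D/(\sqrt2K)$ on $[0,w]$. Hence $\Gamma\ge\sqrt2\,w^2D/K$.
- Otherwise, $F(u)=\int_0^uq$ satisfies $F(w)\ge D^2/4$ and $F(u)\le\sqrt2Du$. Hence
$$\Gamma\ge\frac4{\sqrt2D}\int_0^wFF'=\frac{\sqrt2F(w)^2}{D}\ge\frac{D^3}{12}.$$

The claim follows from $D-D(u)\ge(D^2-D(u)^2)/(2D)$. ∎

By (8) and Lemma 5, $D_t$ is nonincreasing. Given $w>0$, define the increasing concave function
$$\Psi(D)=24\int_0^D\Big(\frac1{\max\{z,\rho/2\}^2}+\frac K{w^2}\Big)dz\le\frac{96}\rho+\frac{24KD}{w^2}.\tag{9}$$
Concavity gives $\Psi(D)-\Psi(D(u))\ge\Psi'(D)(D-D(u))$. So for $D\ge\rho/2$ and $0<\theta\le1$, Lemma 5 yields
$$\int_{-\theta w}^{\theta w}\big(\Psi(D)-\Psi(D(u))\big)\,du\ge\Big(\frac1{D^2}+\frac K{w^2}\Big)\min\Big\{D^2,\frac{\theta^2w^2}K\Big\}\ge\theta^2.\tag{10}$$

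## Appendix B. Proof of Theorem 1

Let $\xi$ be a standard Gaussian, $\varphi$ its density, and $\psi(z)=\mathbb E(\xi-z)_+=\varphi(z)-z\,\mathbb P(\xi>z)$. For $z\ge0$, the Mills ratio bound $\mathbb P(\xi>z)\ge z\varphi(z)/(1+z^2)$ gives $\psi(z)\le\varphi(z)/(1+z^2)$. Also, $\psi$ is decreasing and $\psi(1)>0.08$.

Put $J(x)=2\sigma\psi(|x-1|/\sigma)$. Then
$$\mathbb E|x-Y|=|x-1|+J(x),\qquad J(x)\ge0.16\,\sigma\ \text{ whenever }|x-1|\le\sigma.\tag{11}$$

### B.1 Upper bound

Let $\tau=\inf\{t:\|X_t\|\le\rho\}$, so that $T_\varepsilon\le\tau$.

**Step 1: the sum of $J(x_t)$ before $\tau$ is bounded.** Take $w=\sigma$ in (9). At time $t$, let $z=|x_t-1|/\sigma$ and $\theta=1/(1+z)$. Since $z\theta+\theta^2/2\le1$, the conditional density of $u_t$ on $[-\theta\sigma,\theta\sigma]$ is at least
$$\frac{\varphi(z+\theta)}\sigma\ge\frac{\varphi(z)}{e\sigma}=:f_t.$$
Using $(1+z)^2\le2(1+z^2)$ and $4e<11$, we get
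$$\theta^2f_t\ge\frac{\psi(z)}{2e\sigma}\ge\frac{J(x_t)}{11\sigma^2}.$$
There are two kinds of times $t<\tau$.

- If $D_t>\rho/2$, then (10) shows that $\Psi(D_t)$ drops by at least $\theta^2f_t$ in conditional expectation. Its total drop is at most $\Psi(D_0)$.
- If $D_t\le\rho/2$, then (8) shows that $\tau=t+1$ has conditional probability at least $f_t\min\{\rho,2\theta\sigma\}\ge\theta^2f_t\min\{\rho,\sigma\}$. The expected sum of these probabilities is at most $1$.

Adding the two contributions and using (9),
$$\mathbb E\sum_{t<\tau}J(x_t)\le11\Big(\frac{97\sigma^2}\rho+\sigma+24K\|X_0\|\Big).\tag{12}$$

**Step 2: large noise, $\sigma\ge1$.** If $x_t\ge1$, then (11) gives $\mathbb E_tx_{t+1}=x_t-1+J(x_t)$. If $x_t<1$, it gives $\mathbb E_tx_{t+1}\le x_t+1+J(x_t)$ and $J(x_t)\ge0.16$. In both cases,
$$\mathbb E_tx_{t+1}\le x_t-1+14J(x_t).$$
By (5), (12) and $\rho\le1$, we obtain $\mathbb E\tau\le C(\sigma^2/\rho+R/\alpha)$. This proves (a) for $\sigma\geq1$.

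**Step 3: a drift function for small noise, $\sigma<1$.** Let $h(x)=x-\min\{x^2,1\}\ge0$ and $\mathcal I=[1,1+\sigma]$. Write $u=x-Y\sim\mathcal N(x-1,\sigma^2)$. We claim that, for all $x\ge0$,
$$\mathbb Eh(|u|)\le h(x)+J(x)-0.3\sigma^2+4\sigma\,\mathbb P(|u|\in\mathcal I).\tag{13}$$
By (11), the left side equals $|x-1|+J(x)-\mathbb E\min\{u^2,1\}$.

If $x\ge1$, then $|x-1|=h(x)$, and
$$\mathbb E\min\{u^2,1\}\ge\sigma^2\,\mathbb P(|u|\ge\sigma)\ge\sigma^2\,\mathbb P(|\xi|\ge1)\ge0.3\sigma^2.$$
This gives (13).

If $x<1$, the left side of (13) equals $h(x)+J(x)-\sigma^2+\mathbb E(u^2-1)_+$. Let $v$ be either $u$ or $-u$. Its mean is at most $1$. Conditionally on $v>1$, the variable $(v-1)/\sigma$ has density proportional to $\varphi(y)e^{-ay}$ on $y>0$, for some $a\ge0$. It is therefore stochastically dominated by $|\xi|$. It follows that
$$\mathbb E[v^2-1\mid v>1]\le2\sigma\mathbb E|\xi|+\sigma^2\le2.6\sigma,\qquad\mathbb P(v\in\mathcal I\mid v>1)\ge0.68.$$
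Summing over both signs gives $\mathbb E(u^2-1)_+\le4\sigma\,\mathbb P(|u|\in\mathcal I)$. This completes the proof of (13).

Now set $g(x)=h(x)+4\sigma\mathbf 1\{x\notin\mathcal I\}$. By (11), $4\sigma\mathbf 1\{x\in\mathcal I\}\le25J(x)$. So (13) implies
$$\mathbb E_tg(x_{t+1})\le g(x_t)-0.3\sigma^2+26J(x_t).$$
Since $g(0)=4\sigma$, (5) and (12) give
$$\mathbb E\tau\le C\Big(\frac1\rho+\frac1\sigma+\frac{K\|X_0\|}{\sigma^2}\Big).\tag{14}$$

**Step 4: the initial approach for $\sigma<1$.** If $\|X_t\|>2K$, then by (7),
$$\mathbb E_t\|X_{t+1}\|^2=\|X_t\|^2-2\langle X_t,B\rangle+1+\sigma^2\le\|X_t\|^2-\frac{\|X_t\|}K.$$
Jensen's inequality gives $\mathbb E_t\|X_{t+1}\|\le\|X_t\|-1/(2K)$. By (5), the first time with $\|X_t\|\le2K$ has expectation at most $2K\|X_0\|=2R/\alpha$.

At that time, restart the scalar walk from $0$ and apply (14), using the strong Markov property. The remaining expected time is at most $C(1/\rho+1/\sigma+2K^2/\sigma^2)$. Since $1/\sigma\le K^2/\sigma^2$, this proves (a). ∎

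### B.2 Lower bound

Rescale so that $\alpha=1$, and now let $x_t=|s_t|$. This chain follows $x_{t+1}=|x_t-Y_{t+1}|$, started at $x_0=R/\alpha$. Write $T=T_\varepsilon=\inf\{t:x_t\le\rho\}$. The hypothesis implies $\rho+\delta\le1/2$ and $T\ge1$. We give four bounds on $\mathbb P(T\le n)$ for integers $n\ge1$.

**Leaving the lattice.** This argument is that of Gonon et al. We have $s_t\in s_0-\sigma\sum_{i\le t}\xi_i+\mathbb Z$. A hit at time $t$ thus requires $|\sigma\sum_{i\le t}\xi_i|\ge\delta$. Kolmogorov's inequality gives
$$\mathbb P(T\le n)\le n\sigma^2/\delta^2.\tag{15}$$

**Landing in the target.** Let $p_t$ be the density of $\mathcal N(0,t\sigma^2)$. Then
$$\mathbb P(x_t\le\rho)\le\int_{-\rho}^\rho\sum_{m\in\mathbb Z}p_t(y-s_0+m)\,dy.$$
All arguments of $p_t$ here have modulus at least $\delta$. By monotonicity, the terms on either half-line sum to at most $p_t(\delta)+\frac12\le\frac1{2\delta}+\frac12\le\frac1\delta$. A union bound gives
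$$\mathbb P(T\le n)\le4n\rho/\delta.\tag{16}$$

**Overshooting, for $\sigma\ge1$.** Given the past, $x_t$ has density proportional to $e^{-y^2/(2\sigma^2)}\cosh(by)$ on $y\ge0$, for some $b$. The second factor is nondecreasing, and the first lies in $[e^{-1/2},1]$ on $[0,\sigma]$. Together with (11), this gives, for $t\geq1$,
$$\mathbb P(x_t\le\rho)\le\frac{2\rho}\sigma\,\mathbb P(x_t\le\sigma)\le\frac{13\rho}{\sigma^2}\,\mathbb EJ(x_t).$$
By (11), $\mathbb EJ(x_t)\le1+\mathbb Ex_{t+1}-\mathbb Ex_t$. Also, $\mathbb Ex_{t+1}^2\le\mathbb Ex_t^2+2\sigma^2$, so $\mathbb Ex_{n+1}\le x_0+\sigma\sqrt{2(n+1)}$. Hence $\sum_{t=0}^n\mathbb EJ(x_t)\le2n+2\sigma\sqrt n$, and
$$\mathbb P(T\le n)\le26\Big(\frac{n\rho}{\sigma^2}+\sqrt{\frac{n\rho}{\sigma^2}}\Big).\tag{17}$$

**Approaching, for $x_0\ge1+\sigma^2$.** Let $n\le x_0/32$. If $\sum_{i\le t}(Y_i-1)<x_0/4$ for all $t\le n$, then $x_t>x_0/2\ge\rho$ up to time $n$. By Kolmogorov's inequality,
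$$\mathbb P(T\le n)\le16n\sigma^2/x_0^2\le1/2.\tag{18}$$

Let $H$ be the largest of $\sigma^{-2}$, $(1+\sigma^2)/\rho$ and $x_0$. In the first case use (15). In the second use (16) if $\sigma<1$, and (17) otherwise. In the third, $x_0\ge1+\sigma^2$, so (18) applies. Each case gives $\mathbb P(T\le c\delta^2H)\le1/2$ for a universal $c>0$. Since $H$ is at least a third of the sum, (b) follows. ∎

## Appendix C. Proof of Theorem 2

Let $m=\mathbb EY>0$. Choose $a,w,f_0>0$ so that the law of $Y$ dominates $f_0$ times Lebesgue measure on $[a-2w,a+2w]\subset(0,\infty)$. Apply Appendix A to each block, with the common value $\rho=r/\alpha\le1$. Let $\mathbf x_t=(x^1_t,\dots,x^k_t)$ collect the scalar walks, and let $\mathcal W=[a-w,a+w]^k$. In Steps 1–3, constants depend only on the law and on $k$.

**Step 1: the walks return to a bounded box.** Consider one walk with an arbitrary start $x_0$. Put $\Sigma_i=Y_1+\dots+Y_i$ and $E_n=\max_{i\le n}|\Sigma_i-im|$.

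If $Y_i\le x_{i-1}$ for all $i\le n$, then $x_n=x_0-\Sigma_n$. Otherwise, let $i\le n$ be the last index with $Y_i>x_{i-1}$. Then $x_n\le Y_i-(\Sigma_n-\Sigma_i)\le m+4E_n$. In both cases,
$$x_n\le(x_0-nm)_++m+4E_n.$$
By the strong law, $E_n/n\to0$ almost surely. This sequence is dominated by the uniformly integrable averages $\frac1n\sum_{i\le n}|Y_i-m|$, so $\mathbb EE_n=o(n)$.

Fix $n$ with $k(m+4\mathbb EE_n)\le nm/2$. Whenever $\mathbf x_0\notin[0,nm]^k$, we get $\mathbb E|\mathbf x_n|_1\le|\mathbf x_0|_1-nm/2$. Apply (5) along multiples of $n$. The box $[0,nm]^k$ is reached from $\mathbf x$ in expected time at most $2|\mathbf x|_1/m$.

**Step 2: the walks enter $\mathcal W$ together.** Let $n_1=\lceil nm/a\rceil$, $n_2=\lceil a/w\rceil$ and $N=n_1+2n_2$. From any point of $[0,nm]$, applying the multiplier $a$ for $n_1$ steps leads to some $x\in[0,a]$. Put $v=(a-x)/n_2\in[0,w]$. The pair of multipliers $(a,a+v)$ translates any point of $[0,a]$ by $v$. After $n_2$ such pairs, the walk is at $a$.

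The map $(x,y)\mapsto|x-y|$ is $1$-Lipschitz in each argument. Changing each of these $N$ multipliers by at most $w/N$ therefore moves the endpoint by at most $w$. So from anywhere in the box,
$$\mathbb P(\mathbf x_N\in\mathcal W)\ge(2f_0w/N)^{Nk}>0.$$
Also, $\mathbb E|\mathbf x_N|_1\le k(nm+N\mathbb E|Y|)$. By Step 1, one such attempt followed by a return to the box has uniformly bounded expected duration. The number of attempts needed is dominated by a geometric variable. By the strong Markov property,
$$h(\mathbf x):=\mathbb E\big[\inf\{t\ge0:\mathbf x_t\in\mathcal W\}\mid\mathbf x_0=\mathbf x\big]\le C(1+|\mathbf x|_1).$$
Outside $\mathcal W$, we have $\mathbb E_th(\mathbf x_{t+1})=h(\mathbf x_t)-1$. On $\mathcal W$, this expectation is bounded. Thus
$$\mathbb E_th(\mathbf x_{t+1})\le h(\mathbf x_t)-1+C'\mathbf 1\{\mathbf x_t\in\mathcal W\}.\tag{19}$$

**Step 3: counting visits to $\mathcal W$.** Let $\tau=\inf\{t:\max_j\|X^j_t\|\le\rho\}$. At time $\tau$ each block has loss at most $\varepsilon/k$, so $T_\varepsilon\le\tau$.

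Suppose $t<\tau$ and $\mathbf x_t\in\mathcal W$. The $u^j_t$ are conditionally independent, and each of their laws dominates $f_0\,du$ on $[-w,w]$.

- If some $D^j_t>\rho/2$, then (10) with $\theta=1$ shows that the nonincreasing sum $\sum_j\Psi_j(D^j_t)$ drops by at least $f_0$ in conditional expectation.
- Otherwise, (8) shows that $\tau=t+1$ has conditional probability at least $(f_0\min\{\rho,2w\})^k$.

By (9), it follows that
$$\mathbb E\sum_{t<\tau}\mathbf 1\{\mathbf x_t\in\mathcal W\}\le\frac k{f_0}\Big(\frac{96}\rho+\frac{24R}{\alpha w^2}\Big)+\big(f_0\min\{\rho,2w\}\big)^{-k}.$$
Combining this with (19) and (5) gives $\mathbb E\tau\le C(R/\alpha+\rho^{-k})$, which is (a).

**Step 4: the lower bound.** Let $\bar f$ bound the density of $Y$. In the norm $\langle W,A_jW\rangle^{1/2}$, every polar factor has length $\sqrt{\operatorname{tr}A_j}$. Given the past, the values of $Y^j_{t+1}$ that make the loss of block $j$ at most $\varepsilon$ thus lie in an interval of length $2\alpha^{-1}\sqrt{2\varepsilon/\operatorname{tr}A_j}$. By independence and a union bound,
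$$\mathbb P(T_\varepsilon\le n)\le n\prod_{j=1}^k\frac{2\bar f}\alpha\sqrt{\frac{2\varepsilon}{\operatorname{tr}A_j}}.$$
Next, $\sqrt{2L}$ is a norm. It changes by at most $\alpha\sum_j|Y^j_t|\sqrt{\operatorname{tr}A_j}$ at step $t$, and it must fall by at least $\frac12\sqrt{2L(W_0)}$. Markov's inequality gives $\mathbb P(T_\varepsilon\le n)\le C''n\alpha$, with $C''$ independent of $\alpha$ and $\varepsilon$. The smaller of the two bounds proves (b). Minimizing over $\alpha$ gives the stated exponent. ∎

## Appendix D. Proof of Theorem 3

Write $f_y(x)=|x-y|$ for $x\ge0$.

**Lemma 6.** *If the real random variables $Y_1,\dots,Y_t$ are exchangeable, then for every $b>0$,*
$$\mathbb E\operatorname{Leb}\{x\ge0:f_{Y_t}\circ\dots\circ f_{Y_1}(x)\le b\}\le(t+1)\,b.$$

*Proof.* **Step 1: positive steps.** For $a>0$, the map $f_a$ pushes a density $g$ on $[0,\infty)$ forward to
$$(\mathcal T_ag)(y)=g(a+y)+g(a-y)\mathbf 1\{y\le a\}.$$
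Let $\chi_a=\mathbf 1_{[0,a]}$. All identities below hold almost everywhere. For $a\le a'$, we have $\mathcal T_a\chi_{a'}=\chi_{a'-a}+\chi_a$ and $\mathcal T_{a'}\chi_a=\mathbf 1_{[a'-a,a']}$. Therefore
$$\mathcal T_a1=1+\chi_a,\qquad\mathcal T_a\chi_{a'}+\mathcal T_{a'}\chi_a=\chi_a+\chi_{a'}.$$

Fix $a_1,\dots,a_m>0$. We claim that the average of $\mathcal T_{a_m}\cdots\mathcal T_{a_1}1$ over all orderings equals $1+\sum_i\chi_{a_i}$. This is clear for $m=0$. For $m\ge1$, group the orderings by their last index. By induction, the average is
$$\frac1m\sum_j\mathcal T_{a_j}\Big(1+\sum_{i\ne j}\chi_{a_i}\Big)=1+\frac1m\sum_j\chi_{a_j}+\frac1m\sum_{i<j}(\chi_{a_i}+\chi_{a_j})=1+\sum_i\chi_{a_i}.$$
This density is at most $m+1$. Integrating over $[0,b]$ proves the lemma for $m$ positive exchangeable steps.

**Step 2: signed steps.** Cut the word $(Y_1,\dots,Y_t)$ after each strict record of its partial sums, counting $0$ as the initial record. This produces $m\le t$ complete pieces and a possibly empty remainder.

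The $i$-th complete piece has sum $a_i>0$, and its proper prefixes have nonpositive sums. No reflection can occur before its last step, so it acts on $[0,\infty)$ as $f_{a_i}$. All prefixes of the remainder have nonpositive sums, so it acts as a translation to the right. Hence
$$f_{Y_t}\circ\dots\circ f_{Y_1}\ge f_{a_m}\circ\dots\circ f_{a_1}.$$

Fix $m$ and a permutation of $\{1,\dots,m\}$. Rearranging the complete pieces by this permutation is a bijection of the set of words with $m$ complete pieces. On each subset with prescribed piece lengths, it is a fixed permutation of coordinates. It therefore preserves the law of the word on that set.

Thus $(a_1,\dots,a_m)$ is exchangeable conditionally on $m$. Step 1 bounds the conditional expectation by $(m+1)b\le(t+1)b$. ∎

**Proof of the theorem.** If $W^j_0=x^jQ_j$, then $P^j_0=x^jA_j$. By (6), $P^j_t=x^j_tA_j$ for all $t$, where
$$x^j_t=f_{\alpha Y^j_t}\circ\dots\circ f_{\alpha Y^j_1}(x^j).$$
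The loss of block $j$ is $\frac12\operatorname{tr}(P^j_tA_j^{-1}P^j_t)=\frac12(x^j_t)^2\operatorname{tr}A_j$. So $L(W_t)\le\varepsilon$ forces $x^j_t\le b_j:=\sqrt{2\varepsilon/\operatorname{tr}A_j}$ for every $j$.

Given the multipliers, this event has probability at most $\bar p$ times the product of the $k$ corresponding Lebesgue measures. Independence of the sequences and Lemma 6 give
$$\mathbb P(L(W_t)\le\varepsilon)\le\bar p\,(t+1)^k\prod_jb_j.$$
Summing over $0\le t\le n$ proves the bound.

If $A_j=I$, then (6) applies $f_{\alpha Y^j_{t+1}}$ to each eigenvalue of $P^j_t$. Let $x^j_t$ follow the eigenvalue that is initially largest. The loss of the block is at least $\frac12(x^j_t)^2$, so the same argument works with $b_j=\sqrt{2\varepsilon}$. ∎

## Appendix E. Proof of Theorem 4

Constants below are independent of $\alpha$ and $\varepsilon$. Let $W_\star$ be the minimizer and $b^2=d+\sigma^2k$, so that $\mathbb E_t\|W_{t+1}-W_t\|^2=\alpha^2b^2$.

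**Step 1: drift.** Put $e_t=\|M_t-G_t\|$. Since $M_{t+1}-G_{t+1}=\beta(M_t-G_{t+1})$, we have
$$\mathbb E_te_{t+1}\le\beta e_t+\ell\alpha b.$$
Both momentum variants satisfy $\|\tilde M_t-G_t\|\le e_t$. Writing $\|\cdot\|_*$ for the nuclear norm,
$$\langle G_t,\mathcal P(\tilde M_t)\rangle\ge\|\tilde M_t\|_*-\sqrt d\,e_t\ge\|G_t\|-2\sqrt d\,e_t.$$
Smoothness and $\|G_t\|^2\ge2\mu L(W_t)$ then give
$$\mathbb E_tL(W_{t+1})\le L(W_t)-\alpha\sqrt{2\mu L(W_t)}+2\alpha\sqrt d\,e_t+\tfrac12\ell\alpha^2b^2.$$

Let $\gamma=(2\sqrt d+1)/(1-\beta)$ and $F_t=L(W_t)/\alpha^2+\gamma e_t/\alpha$. Combining the bounds above,
$$\mathbb E_tF_{t+1}\le F_t-\frac{\sqrt{2\mu L(W_t)}+e_t}\alpha+C_1\le F_t-c_2\sqrt{F_t}+C_2.$$
The last step uses $\sqrt{F_t}\le\sqrt{L(W_t)}/\alpha+\gamma e_t/\alpha+1$. Set $H=2C_2/c_2$. Jensen's inequality gives
$$\mathbb E_t\sqrt{F_{t+1}}\le\sqrt{F_t}-\frac{c_2}4+\Big(\frac{c_2}4+\sqrt{C_2}\Big)\mathbf 1\{\sqrt{F_t}\le H\}.\tag{20}$$

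**Step 2: attempts.** If $\sqrt{F_t}\le H$, then $\|W_t-W_\star\|\le\alpha H\sqrt{2/\mu}$. Given the past, $W_{t+1}$ is Gaussian with covariance $\alpha^2\sigma^2I_k$, and its mean is within $O(\alpha)$ of $W_\star$.

The set $\{L\le\varepsilon\}$ contains the ball around $W_\star$ of radius $\sqrt{2\varepsilon/\ell}\le\alpha\sqrt{2/\ell}$. On this ball, the conditional density is at least a constant times $\alpha^{-k}$. So the next step succeeds with conditional probability at least $c_3(\sqrt\varepsilon/\alpha)^k$, and
$$\mathbb E\sum_{t<T_\varepsilon}\mathbf 1\{\sqrt{F_t}\le H\}\le c_3^{-1}(\alpha/\sqrt\varepsilon)^k.$$
Since $e_0=\beta\|G_0\|$, we have $\sqrt{F_0}\le C/\alpha+1$. The upper bound now follows from (20) and (5).

**Step 3: the lower bound.** The set $\{L\le\varepsilon\}$ lies in a ball of radius $\sqrt{2\varepsilon/\mu}$. Each step has conditional density at most $(2\pi\alpha^2\sigma^2)^{-k/2}$. Hence $\mathbb P(T_\varepsilon\le n)\le Cn(\sqrt\varepsilon/\alpha)^k$.

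Also, $W_0$ is at a positive distance from $\{L\le L(W_0)/4\}$, and each step has expected length at most $\alpha b$. Markov's inequality gives $\mathbb P(T_\varepsilon\le n)\le Cn\alpha$.

Both estimates hold for every $\alpha>0$. Together they give $\mathbb ET_\varepsilon\ge c\max\{1/\alpha,(\alpha/\sqrt\varepsilon)^k\}$. ∎
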